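# BEYOND THE CONVEX HULL: EXACT APPROXIMATION THRESHOLDS FOR NONCONVEX CONSTRAINTS COUPLED BY LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer nonlinear programs are commonly relaxed by taking the convex hull of each nonconvex constraint. We determine when a polynomial-time method can guarantee more. Blocks of variables are coupled by arbitrary linear equations and should lie in a fixed compact set $S$. A fixed function $f\geqslant0$ prices each block, including its violation of $S$. If $f$ is continuous, efficiently computable and of polynomial growth, a semidefinite relaxation followed by a scaled Gaussian step comes arbitrarily close to an explicit additive error $\sigma(S,f)$. If rational points are dense in $S$ and $f$ tends to infinity along a line through two of them, every smaller error is NP-hard. When bounds must hold exactly, $\sigma$ equals the worst-case error of the convex hull. When $f$ is analytic with polynomially bounded derivatives, $\sigma$ is strictly smaller, unless both vanish. For the squared residual of an on/off product, or of $\cos^2\theta+\sin^2\theta=1$, the ratio is exactly $2/3$. The algorithm applies to Optimal Transmission Switching, while the lower bound concerns general linear equations.

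**Key words.** Mixed-Integer Nonlinear Programming, Convex Envelopes, On/Off Constraints, Semidefinite Relaxation, Hardness of Approximation

**AMS subject classifications.** 90C11, 90C22, 90C26, 68Q17, 68W25

## 1. Introduction.

Consider a mixed-integer nonlinear program in block form,

$$
\text{(MINLP)}\qquad
\begin{aligned}
\min\ \ &\operatorname{val}(x)=\frac1N\sum_{i=1}^N f(x_i)\\
\text{s.t.}\ \ &Bx=b,\\
&x_i\in S,\quad i=1,\dots,N.
\end{aligned}
$$

The set $S\subset\mathbb R^k$ is nonempty and compact. The function $f:\mathbb R^k\to[0,\infty]$ is lower semicontinuous, and its restriction to $S$ is finite and continuous. The pair $(S,f)$ is fixed, and the input consists of the rational data $B,b$. We write $A=\{x:Bx=b\}$ and denote the optimal value by $\operatorname{opt}(A)$.

The set $S$ may be the graph of a trigonometric function, or the union $\Gamma_0\cup\Gamma_1$ of the two sides of an on/off constraint. Inequalities enter through bounded slack variables, and different kinds of constraints are combined by taking a product of sets.

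A relaxation returns a point of $A$ whose blocks may leave $S$. The values of $f$ outside $S$ say what this costs, and $f=\infty$ expresses a hard bound. An algorithm has *error* $\eta$ if, on every feasible instance, it returns $x\in A$ with

$$
\operatorname{val}(x)\leqslant\operatorname{opt}(A)+\eta .
$$

When $f$ vanishes on $S$, this is a bound on the average constraint violation.

The *convex hull relaxation* replaces $S$ by $\operatorname{conv}(S)$ and $f$ by its convex envelope over $S$. Its error is at most

$$
\rho=\sup_\mu\ \big[f(\mathbb E_\mu s)-\mathbb E_\mu f(s)\big],\tag{1}
$$

where $\mu$ ranges over finitely supported distributions on $S$. For a single constraint no convex relaxation is tighter. A polynomial-time method may, however, reason about many constraints at once, through cuts, bound propagation or moment matrices. We ask for the smallest error that any such method can guarantee.

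The answer is a constant $\sigma\leqslant\rho$, defined in Section 2.1. It is attained, up to any $\varepsilon>0$, when $f$ is continuous, efficiently computable and of polynomial growth (Theorem 4). Smaller errors are NP-hard (Theorem 6) under two assumptions:

- **(A1)** Rational points are dense in $S$.
- **(A2)** There are distinct rational $s_0,s_1\in S$ with $f(s_0+\lambda(s_1-s_0))\to\infty$ as $\lambda\to\infty$.

Whether the convex hull is optimal then depends on how violations are priced. If $f$ is infinite outside a bounded set, then $\sigma=\rho$ (Theorem 7). If $f$ is analytic with polynomially bounded derivatives and $\rho>0$, then $\sigma<\rho$ (Theorem 9).

**1.1. Related work.** Convex hulls of on/off constraints have been described in extended spaces [9] and in the original variables [11, 14, 22]. Bestuzheva, Hijazi and Coffrin [4] treat a non-monotone quadratic constraint and derive quadratic relaxations of trigonometric functions. They apply both to Optimal Transmission Switching (OTS), and further tightenings appear in [12]. The present paper asks how far this constraint-by-constraint approach is from the best possible. The quantity (1) is the lack of convexity of Aubin and Ekeland [2]; see also [21].

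Bienstock and Verma [5] proved that AC feasibility is strongly NP-hard. Bodirsky, Jonsson and von Oertzen [6] showed that linear programming becomes NP-hard after adding a semialgebraic relation that omits an interval between two of its rational points. These results do not identify the best achievable error. Brakensiek and Guruswami [7] find solutions of linear programs that avoid a rounding boundary. The hardness theorem of Austrin, Guruswami and Håstad [3] implies that one cannot efficiently avoid an interval around $1/2$, which is a special case of our Corollary 8.

Gaussian rounding of semidefinite relaxations is classical [17, 19]. Raghavendra [20] proved that one semidefinite relaxation is optimal for all finite constraint satisfaction problems, assuming the Unique Games Conjecture. Our result has a similar form for (MINLP), and it assumes only P $\neq$ NP.

Our reduction borrows two ideas. Testing a linear form with the central limit theorem goes back to Kindler, Naor and Schechtman [16]. Encoding Smooth Label Cover in a subspace, and decoding its large coordinates, is due to Guruswami, Raghavendra, Saket and Wu [13] and to Briët, Regev and Saket [8]. Those papers obtain tight thresholds for particular norms. To our knowledge, the threshold for general $(S,f)$, the matching algorithm and the comparison with the convex hull are new.

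Section 2 establishes the threshold, and Section 3 compares it with $\rho$. Section 4 evaluates it for on/off and trigonometric constraints. Section 5 discusses OTS, and Section 6 concludes.

## 2. The Exact Threshold.

**2.1. Gaussian gaps.** Let $F=\max_Sf$, and define the compact sets

$$
C=\operatorname{conv}\{(s,ss^\top,f(s)):s\in S\},\qquad
\Omega=\{(m,M-mm^\top,c):(m,M,c)\in C\}.
$$

A triple $\omega=(m,V,c)\in\Omega$ lists the mean, covariance and mean cost of a finitely supported distribution on $S$. Let $\mathcal P(\Omega)$ be the set of probability measures on $\Omega$. It is compact in the weak topology.

**Definition 1.** *Let $G$ be a standard Gaussian vector in $\mathbb R^k$. For $t\geqslant0$ and $\omega=(m,V,c)\in\Omega$, put*

$$
\Delta_t(\omega)=\mathbb E f(m+tV^{1/2}G)-c,\qquad
\sigma=\sup_{\nu\in\mathcal P(\Omega)}\ \inf_{t\geqslant0}\ \int\Delta_t\,d\nu .
$$

The measure $\nu$ describes how a relaxed solution looks across its blocks. The algorithm then chooses one scale $t$ for a Gaussian step.

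By Fatou's lemma, $\Delta_t(\omega)$ is jointly lower semicontinuous, and it is at least $-F$. Since $\rho=\sup_\Omega\Delta_0$, and $\Delta_t=0$ for a distribution supported on one point, we have $0\leqslant\sigma\leqslant\rho$.

The bound (1) is sharp for the convex hull relaxation. Let $\mu$ be uniform on $N$ points of $S$ with mean $m$, and impose only $\sum_ix_i=Nm$. By Jensen's inequality, $(m,\dots,m)$ solves the relaxation. Its value exceeds $\operatorname{opt}(A)$ by at least $f(m)-\mathbb E_\mu f$.

**2.2. State-of-the-art hardness result.** A Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{eu},\pi_{ev}:[n]\to[n']$ for each edge $e=uv$. A labeling $\ell:\mathcal V\to[n]$ satisfies $e$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. We use the following variant of a theorem of Khot [15].

**Theorem 2** ([13]; see also [8]). *For every $\zeta>0$ there is an integer $D$ such that, for every $\gamma>0$, there are $n,n'$ for which the following holds. It is NP-hard to distinguish instances with a labeling satisfying all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances can be assumed to have three properties:*

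1. *For each vertex $v$ and labels $i\neq j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
2. *Every set $\pi_{ev}^{-1}(l)$ has at most $D$ elements.*
3. *For every $\delta>0$, any set of at least $\delta|\mathcal V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.*

**2.3. Reaching the threshold.** Call $f$ *regular* if it is finite, continuous and bounded by a polynomial, and if its value at a rational point can be computed to any fixed accuracy in polynomial time. We first show that the Gaussian step can be imitated with little randomness.

**Lemma 3.** *Let $f$ be regular, $T\subset[0,\infty)$ finite and $\varepsilon>0$. There are $\delta>0$ and an integer $K$ with the following property. Suppose that $t\in T$, that $\omega=(m,V,c)\in\Omega$, and that $y,u_1,\dots,u_L\in\mathbb R^k$ satisfy*

$$
|y-m|\leqslant\delta,\qquad \max_r|u_r|\leqslant\delta,\qquad \Big\|\sum_ru_ru_r^\top-V\Big\|\leqslant\delta .\tag{2}
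$$

*If $\tau_1,\dots,\tau_L$ are $K$-wise independent uniform signs, then*

$$
\mathbb Ef\Big(y+t\sum_r\tau_ru_r\Big)\leqslant c+\Delta_t(\omega)+\varepsilon .
$$

*Proof.* Otherwise there are counterexamples with $\delta\to0$ and $K\to\infty$. Along a subsequence, $t$ is constant and $\omega$ converges to some $\bar\omega=(\bar m,\bar V,\bar c)$.

With fully independent signs, the sums $\sum_r\tau_ru_r$ converge in distribution to $\mathcal N(0,\bar V)$ by Lindeberg's theorem. They are uniformly sub-Gaussian, so all their moments converge too. With $K$-wise independent signs, each fixed moment is eventually the same as in the independent case. A Gaussian is determined by its moments, so these sums also converge in distribution to $\mathcal N(0,\bar V)$, with bounded moments of every order.

Since $f$ is continuous and polynomially bounded, the left-hand side converges to $\bar c+\Delta_t(\bar\omega)$. So does $c+\Delta_t(\omega)$, which is a contradiction. $\square$

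**Theorem 4.** *Let $f$ be regular. For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with error $\sigma+\varepsilon$.*

*Proof.* 1. [Scales] The function $\Delta_t(\omega)$ is now jointly continuous. Thus every $\nu\in\mathcal P(\Omega)$ admits a rational $t$ with $\int\Delta_t\,d\nu<\sigma+\varepsilon$, and this inequality persists near $\nu$. By compactness, there is a finite set $T$ of rationals with

$$
\min_{t\in T}\int\Delta_t\,d\nu<\sigma+\varepsilon\qquad\forall\nu\in\mathcal P(\Omega).\tag{3}
$$

Take $\delta$ and $K$ from Lemma 3.

2. [Relaxation] Fix a rational polytope $\hat C\supseteq C$ whose points are all within $\delta'$ of $C$. Here $\delta'$ is a sufficiently small constant depending on $S$, $\delta$ and $\varepsilon$. Writing $X_{ii}$ for the $i$th diagonal block of $X$, consider

$$
\begin{aligned}
\min\ \ &\frac1N\sum_i\hat c_i\\
\text{s.t.}\ \ &(x_i,X_{ii},\hat c_i)\in\hat C\quad\forall i,\\
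&Bx=b,\qquad BX=bx^\top,\qquad
\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0 .
\end{aligned}\tag{4}
$$

An optimal solution $x^*$ of (MINLP) gives a feasible point with $X=x^*x^{*\top}$ and value $\operatorname{opt}(A)$. At every feasible point, $X-xx^\top$ is positive semidefinite and its range lies in $\ker B$.

The feasible set has polynomially bounded diameter. Hence the ellipsoid method [10] meets the constraints and the optimal value to any polynomial number of bits in polynomial time. Project the computed $x$ onto $A$, factor $X-xx^\top$ approximately, and project the factors onto $\ker B$. Then replace each factor $u$ by $J^2$ copies of $u/J$, for a large constant $J$.

We obtain rational vectors $y\in A$ and $u_1,\dots,u_L\in\ker B$, with $L$ polynomially bounded. By the choice of $\hat C$, there exist $\omega_i=(m_i,V_i,c_i)\in\Omega$ such that the $i$th blocks of $y,u_1,\dots,u_L$ satisfy (2) for $\omega_i$, and

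$$
\frac1N\sum_ic_i\leqslant\operatorname{opt}(A)+\varepsilon .
$$

3. [Rounding] As $K$ is constant, a $K$-wise independent sample space of sign vectors can be listed in polynomial time [1]. For every $t\in T$ and every sign vector in this space, form

$$
y+t\sum_r\tau_ru_r\in A .
$$

Apply (3) to the empirical measure of $\omega_1,\dots,\omega_N$, and apply Lemma 3 to each block. For some $t\in T$, the average value of these points is at most $\operatorname{opt}(A)+\sigma+3\varepsilon$. Evaluate all candidates to within $\varepsilon$ and return the best one. The error is at most $\sigma+5\varepsilon$, and we rescale $\varepsilon$. $\square$

**2.4. Hardness below the threshold.** A *test* is a finite collection of lists $(s^j_1,\dots,s^j_h)$, $j=1,\dots,J$, of rational points of $S$. Repetitions are allowed. For any $n$ and any $a\in\mathbb R^n$ with $\sum_ia_i=1$, define

$$
\Lambda(a)=\mathbb E_{j,\chi}\,f\Big(\sum_{i=1}^na_i\,s^j_{\chi_i}\Big),
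$$

where $j\in[J]$ and $\chi\in[h]^n$ are uniform. All coordinate vectors $a$ give the same value $c^*=\frac1{Jh}\sum_{j,l}f(s^j_l)$, and $c^*\leqslant F$.

**Lemma 5.** *Assume (A1) and (A2), and let $0<\eta_1<\sigma$. There are a test and constants $R\geqslant\beta>0$, independent of $n$, such that*

$$
\Lambda(a)\geqslant c^*+\eta_1\qquad\text{whenever }\|a\|_2>R\ \text{ or }\ \|a\|_\infty<\beta .
$$

*Proof.* Choose $\eta_2>\eta_1$ and $\nu\in\mathcal P(\Omega)$ with $\inf_t\int\Delta_t\,d\nu>\eta_2$. Choose a rational $w\in(0,1)$ with $(1-w)\eta_2-wF>\eta_1$. A fraction $w$ of the lists will be uniform on the points $s_0,s_1$ of (A2). Let $\omega_0$ be the triple of that distribution.

1. [Large vectors] For such a list, the argument of $f$ is $s_0+\frac{1+Z}2(s_1-s_0)$, where $Z=\sum_ia_i\tau_i$ with independent signs $\tau_i$. We have $\mathbb EZ^4\leqslant3\|a\|_2^4$. The Paley–Zygmund inequality and symmetry give

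$$
\Pr\big[Z\geqslant\tfrac12\|a\|_2\big]\geqslant\tfrac3{32}.
$$

By (A2) and $f\geqslant0$, there is an $R>0$ such that $\|a\|_2>R$ implies $\Lambda(a)\geqslant F+\eta_1$, whatever the other lists are.

2. [The other lists] The map

$$
\nu'\mapsto\inf_{0\leqslant t\leqslant R}\int\Delta_t\,d\nu'
$$

is lower semicontinuous, because the integral is jointly lower semicontinuous and $[0,R]$ is compact. By (A1), triples of uniform distributions on finite lists of rational points are dense in $\Omega$. Hence the map exceeds $\eta_2$ at some finite rational mixture $\nu'$ of such triples.

Let $\nu''$ be the mixture of $\nu'$ and the point mass at $\omega_0$, with weights $1-w$ and $w$. Since $\Delta_t\geqslant-F$,

$$
\int\Delta_t\,d\nu''>\eta_1\qquad\forall t\in[0,R].\tag{5}
$$

After repeating entries and lists, $\nu''$ is uniform over the triples $(m_j,V_j,c_j)$ of $J$ lists of equal length. These lists form the test.

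3. [Spread vectors] Suppose that no $\beta$ works. Then there is a sequence of vectors $a$ with $\|a\|_\infty\to0$, $\|a\|_2\to t\in[0,R]$ and $\Lambda(a)<c^*+\eta_1$. For each $j$,

$$
\sum_ia_is^j_{\chi_i}=m_j+\sum_ia_i(s^j_{\chi_i}-m_j)
$$

converges in distribution to $\mathcal N(m_j,t^2V_j)$, by Lindeberg's theorem (or by Chebyshev's inequality if $t=0$). As $f$ is nonnegative and lower semicontinuous,

$$
\liminf\Lambda(a)\geqslant c^*+\int\Delta_t\,d\nu''>c^*+\eta_1
$$

by (5). This is a contradiction. $\square$

We can now prove the matching lower bound.

**Theorem 6.** *Assume (A1) and (A2), and let $0\leqslant\eta<\sigma$. There is a constant $c^*$ such that it is NP-hard to distinguish between the following cases:*

- *(i) $\operatorname{opt}(A)\leqslant c^*$;*
- *(ii) $\operatorname{val}(x)>c^*+\eta$ for every $x\in A$.*

*Proof.* Apply Lemma 5 with some $\eta_1\in(\eta,\sigma)$. Choose $\delta\in(0,1)$ with $(1-\delta)(c^*+\eta_1)>c^*+\eta$. Set

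$$
K_1=\frac{4R^2}{\beta^2},\qquad \zeta=\frac{\delta^2}{4K_1^2}.
$$

Let $D$ be given by Theorem 2 for this $\zeta$, and then set

$$
K_2=\frac{16D^2R^2}{\beta^2},\qquad \gamma=\frac{\delta^2}{4K_2^2}.
$$

Given an instance from Theorem 2, introduce vectors $a_v\in\mathbb R^n$ subject to

$$
\sum_ia_{v,i}=1\quad\forall v,\qquad
\sum_{i\in\pi_{eu}^{-1}(l)}a_{u,i}=\sum_{i\in\pi_{ev}^{-1}(l)}a_{v,i}\quad\forall e=uv,\ l\in[n'].\tag{6}
$$

Create one block for each $(v,j,\chi)\in\mathcal V\times[J]\times[h]^n$, namely

$$
x_{v,j,\chi}=\sum_ia_{v,i}\,s^j_{\chi_i}.
$$

Let $A$ be the set of all $x$ obtained from solutions of (6). The numbers $J,h,n$ are constants, so Gaussian elimination produces equations for $A$ in polynomial time. By construction,

$$
\operatorname{val}(x)=\frac1{|\mathcal V|}\sum_v\Lambda(a_v).
$$

1. [All edges can be satisfied] Let $a_v$ be the coordinate vector of the label of $v$. Then (6) holds, every block lies in $S$, and $\operatorname{val}(x)=c^*$. This is case (i).

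2. [Every labeling satisfies less than a fraction $\zeta$] Fix a solution of (6), and let

$$
\mathcal W=\{v:\|a_v\|_2\leqslant R,\ \|a_v\|_\infty\geqslant\beta\}.
$$

If $|\mathcal W|<\delta|\mathcal V|$, Lemma 5 gives $\operatorname{val}(x)\geqslant(1-\delta)(c^*+\eta_1)$, as required for (ii). Suppose instead that $|\mathcal W|\geqslant\delta|\mathcal V|$. For $v\in\mathcal W$, define

$$
I_v=\{i:|a_{v,i}|\geqslant\beta/2\},\qquad I'_v=\{i:|a_{v,i}|\geqslant\beta/(4D)\}.
$$

Then $1\leqslant|I_v|\leqslant K_1$ and $|I'_v|\leqslant K_2$.

Call an edge $e=uv$ inside $\mathcal W$ *good* if $\pi_{eu}$ is injective on $I'_u$ and $\pi_{ev}$ is injective on $I'_v$. By property 1, injectivity fails on at most a fraction $\gamma K_2^2/2$ of the edges at each vertex of $\mathcal W$. In total this affects at most $\gamma K_2^2|\mathcal E|=\delta^2|\mathcal E|/4$ edges. By property 3, at least $\delta^2|\mathcal E|/4$ edges are good.

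Let $e=uv$ be good. Choose $i$ with $|a_{u,i}|\geqslant\beta$, and put $l=\pi_{eu}(i)$. The other labels in $\pi_{eu}^{-1}(l)$ lie outside $I'_u$, so by property 2 they contribute at most $\beta/4$ in absolute value. Both sides of the corresponding equation in (6) therefore have absolute value at least $3\beta/4$.

At most one label in $\pi_{ev}^{-1}(l)$ belongs to $I'_v$, and the others again contribute at most $\beta/4$. Hence $\pi_{ev}^{-1}(l)$ contains a label of $I_v$.

Now label each $v\in\mathcal W$ independently and uniformly from $I_v$. Each good edge is satisfied with probability at least $K_1^{-2}$. Some labeling thus satisfies a fraction at least $\delta^2/(4K_1^2)=\zeta$ of all edges, which is a contradiction. $\square$

Theorem 6 concerns a decision problem, so it also applies to methods that only compute lower bounds. For regular $f$ satisfying (A1) and (A2), and unless P $=$ NP, no polynomial-time use of cuts, bound propagation or higher moments improves the worst-case error of (4).

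Assumption (A2) cannot simply be omitted. For $S=\{0,1\}$ and $f=\operatorname{dist}(\cdot,\mathbb Z)$ we have $\sigma>0$, yet solving $Bx=b$ over the integers gives error zero.

Assumption (A1) fails for the exact graph of the sine. For regular $f$, Theorem 4 does not need it. Theorem 6 can then be applied to an arbitrarily thin closed neighborhood of the graph, provided that (A2) holds there. Enlarging $S$ cannot decrease $\sigma$.

## 3. When Is the Convex Hull Optimal?

We begin with bounds that must hold exactly.

**Theorem 7.** *If $f=\infty$ outside a bounded set, then $\sigma=\rho$. Suppose in addition that $f$ is finite exactly on a rational polytope $H$ and is continuous there. Then linear programming achieves error $\rho+\varepsilon$ for every $\varepsilon>0$. Under (A1), every error below $\rho$ is NP-hard.*

*Proof.* If $S$ is a single point, then $\sigma=\rho=0$. Otherwise, let $\omega_0$ be the triple of the uniform distribution on two distinct points of $S$. Then $\Delta_t(\omega_0)=\infty$ for every $t>0$.

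Give weight $w\in(0,1)$ to $\omega_0$ and weight $1-w$ to any $\omega\in\Omega$. This shows that $\sigma\geqslant(1-w)\Delta_0(\omega)-wF$. Letting $w\to0$ gives $\sigma\geqslant\rho$.

For the algorithm, keep from (4) only the objective, the constraints involving $\hat C$, and $Bx=b$. Add $x_i\in H$ and return an optimal $x$. Each pair $(x_i,\hat c_i)$ is within $\delta'$ of the mean and mean cost of a distribution on $S$. By uniform continuity, $f(x_i)\leqslant\hat c_i+\rho+\varepsilon$ when $\delta'$ is small enough.

Finally, if $S$ has two points, then (A1) implies (A2), and Theorem 6 applies. $\square$

The next statement says that no part of the convex hull can be cut away.

**Corollary 8.** *Assume (A1), and let $U\supseteq S$ be compact. If $\operatorname{conv}(S)\not\subseteq U$, it is NP-hard to distinguish $A\cap S^N\neq\emptyset$ from $A\cap U^N=\emptyset$. If $\operatorname{conv}(S)$ lies in the interior of $U$, the two cases can be distinguished in polynomial time.*

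*Proof.* For the first claim, let $f=0$ on $U$ and $f=\infty$ elsewhere. Then (A2) holds, $\sigma=\rho=\infty$ and $c^*=0$, so Theorem 6 applies. For the second, solve the linear program given by a rational polytope between $\operatorname{conv}(S)$ and $U$. $\square$

In particular, this applies to the quadratic on/off sets $\Gamma_0\cup\Gamma_1$ of [4] whenever their rational points are dense.

With smooth penalties the conclusion is reversed.

**Theorem 9.** *Let $f$ be real analytic on $\mathbb R^k$, and suppose that each of its partial derivatives, of every order, is bounded by a polynomial. If $\rho>0$, then $\sigma<\rho$.*

*Proof.* Let $f_j(m;u)$ be the term of degree $j$ in the Taylor expansion of $f(m+u)$. Put $e_j(\omega)=\mathbb Ef_j(m;V^{1/2}G)$. These functions are continuous on $\Omega$, and $e_1=0$. For every $d$, Taylor's theorem gives

$$
\Delta_t(\omega)=\Delta_0(\omega)+\sum_{j=2}^dt^je_j(\omega)+O(t^{d+1})\qquad(t\to0),\tag{7}
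$$

uniformly on $\Omega$.

1. [Maximizers] We claim that if $\Delta_0(\omega)=\rho$, then the sequence $e_2(\omega),e_3(\omega),\dots$ has a first nonzero term, and that term is negative.

Represent $\omega=(m,V,c)$ by positive weights $\lambda_l$ on points $s_l\in S$. The range of $V$ is

$$
Y=\Big\{\sum_lh_ls_l:\sum_lh_l=0\Big\}.
$$

Choose linear functions $h_l$ on $Y$ with $\sum_lh_l(u)=0$ and $\sum_lh_l(u)s_l=u$. For small $u\in Y$, the weights $\lambda_l+h_l(u)$ define a distribution with mean $m+u$. The maximality of $\omega$ yields

$$
\varphi(u):=f(m+u)-f(m)-\sum_lh_l(u)f(s_l)\leqslant0 .
$$

Since $\varphi(0)=0$, the linear part of $\varphi$ vanishes. Its higher Taylor terms are the restrictions of the $f_j(m;\cdot)$ to $Y$.

If all these terms vanished, analyticity would make $f$ affine on $m+Y$, and then $\Delta_0(\omega)=0$. So there is a first nonzero term. It is nonpositive on $Y$, because $\varphi\leqslant0$ near the origin. The Gaussian $V^{1/2}G$ has support $Y$, so this term has negative expectation. The claim follows.

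2. [Mixtures] The map $\nu\mapsto\inf_t\int\Delta_t\,d\nu$ is upper semicontinuous, so it attains its maximum $\sigma$ at some $\nu$. Suppose that $\sigma=\rho$. Taking $t=0$ shows that $\nu$ is concentrated on the maximizers of $\Delta_0$.

By the claim, there is a smallest $d\geqslant2$ such that $e_d$ is not $\nu$-almost everywhere zero, and $e_d\leqslant0$ almost everywhere. Hence $\int e_d\,d\nu<0$. By (7), $\int\Delta_t\,d\nu<\rho$ for small $t>0$, which is a contradiction. $\square$

Theorem 9 covers every sum of squared residuals that are polynomials in the variables and in their sines and cosines.

## 4. Quadratic Residuals of On/Off and Trigonometric Constraints.

For several basic nonconvex constraints, the threshold has a closed form. We need one moment inequality.

**Lemma 10.** *Let $\xi$ be a finitely supported random vector in a ball of radius $r>0$, with mean $m$. Put $v=\mathbb E|\xi-m|^2$ and $\kappa=\mathbb E|\xi-m|^4$. Then $v\leqslant r^2$ and $v^2+\kappa\leqslant2r^4$.*

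*Proof.* Assume that the ball is the unit ball. Replace each value of $\xi$ by a random point of the unit sphere having that value as its mean. This preserves $m$ and, by convexity, does not decrease $v$ or $\kappa$.

On the sphere, $|\xi-m|^2=1+|m|^2-2\langle m,\xi\rangle$. Therefore $v=1-|m|^2$ and

$$
\kappa-v^2=4\operatorname{Var}\langle m,\xi\rangle\leqslant4|m|^2v=4v(1-v).
$$

It follows that $v^2+\kappa\leqslant4v-2v^2\leqslant2$. $\square$

**Theorem 11.** *Let $q(x)=\langle Px,Qx\rangle+\ell(x)$ vanish on $S$, where $P,Q$ are linear and $\ell$ is affine. Suppose that $PS$ and $QS$ lie in balls of radii $r_1,r_2>0$, and that some $s,s'\in S$ satisfy*

$$
|\langle P(s-s'),Q(s-s')\rangle|=4r_1r_2 .
$$

*Then, for $f=q^2$,*

$$
\rho=(r_1r_2)^2,\qquad\sigma=\tfrac23\,\rho .
$$

*Moreover, (A1) implies (A2).*

*Proof.* 1. [Lower bounds] On the line through $s$ and $s'$,

$$
q\Big(\frac{s+s'}2+\lambda\,\frac{s-s'}2\Big)=\pm r_1r_2(\lambda^2-1).
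$$

For the uniform distribution on $\{s,s'\}$, this gives

$$
\Delta_t=(r_1r_2)^2(1-2t^2+3t^4)\geqslant\tfrac23(r_1r_2)^2,\qquad\Delta_0=(r_1r_2)^2 .
$$

The quadratic coefficient remains nonzero on the line through two nearby rational points of $S$. Thus (A1) implies (A2).

2. [Upper bounds] Let $x$ have any finitely supported distribution on $S$, with mean $m$ and covariance $V$. Put

$$
\xi_1=P(x-m),\qquad\xi_2=Q(x-m),\qquad p=\mathbb E\langle\xi_1,\xi_2\rangle,
$$

and let $v_i=\mathbb E|\xi_i|^2$ and $\kappa_i=\mathbb E|\xi_i|^4$. Expanding $q(x)=0$ around $m$ and taking means gives

$$
q(m)=-p,\qquad\nabla q(m)^\top(x-m)=p-\langle\xi_1,\xi_2\rangle .
$$

In particular, $\Delta_0=p^2\leqslant v_1v_2\leqslant(r_1r_2)^2$.

Let $g\sim\mathcal N(0,V)$. Then

$$
q(m+tg)=-p+t\,\nabla q(m)^\top g+t^2\langle Pg,Qg\rangle .
$$

The last two terms are uncorrelated, so

$$
\Delta_t=(1-t^2)^2p^2+t^2\big(\mathbb E\langle\xi_1,\xi_2\rangle^2-p^2\big)+t^4\operatorname{Var}\langle Pg,Qg\rangle .
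$$

By Wick's formula and the Cauchy–Schwarz inequality,

$$
\operatorname{Var}\langle Pg,Qg\rangle=\operatorname{tr}\big(PVP^\top QVQ^\top\big)+\operatorname{tr}\big((PVQ^\top)^2\big)\leqslant2v_1v_2 .
$$

Taking $t^2=1/3$ and using Lemma 10,

$$
\begin{aligned}
\Delta_t&\leqslant\tfrac19p^2+\tfrac29v_1v_2+\tfrac13\sqrt{\kappa_1\kappa_2}
\leqslant\tfrac13\big(v_1v_2+\sqrt{\kappa_1\kappa_2}\big)\\
&\leqslant\tfrac13\sqrt{(v_1^2+\kappa_1)(v_2^2+\kappa_2)}\leqslant\tfrac23(r_1r_2)^2 .\qquad\square
\end{aligned}
$$

Table 1 lists some consequences, with $l<u$. In each row, $s$ and $s'$ are the two endpoints or two opposite corners of the domain. For the last row, note that an arc of half-width $\delta\leqslant\pi/2$ lies in the disc whose diameter is its chord. All five sets satisfy (A1), so Theorems 4 and 6 show that the last column is the exact threshold.

**Table 1: Worst-case mean squared residuals**

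| Constraint | Residual $q$ | Convex hull $\rho$ | Threshold $\sigma$ |
|---|---|---|---|
| $z\in\{0,1\}$ | $z^2-z$ | $1/16$ | $1/24$ |
| $y=zx$, $z\in\{0,1\}$, $x\in[l,u]$ | $y-zx$ | $(u-l)^2/16$ | $(u-l)^2/24$ |
| $y=x^2$, $x\in[l,u]$ | $y-x^2$ | $(u-l)^4/16$ | $(u-l)^4/24$ |
| $w=xy$, $x,y\in[-1,1]$ | $w-xy$ | $1$ | $2/3$ |
| $(x,y)=(\cos\theta,\sin\theta)$, $\theta\in[l,u]$, $u-l=2\delta\leqslant\pi$ | $x^2+y^2-1$ | $\sin^4\delta$ | $\frac23\sin^4\delta$ |

The fourth row compares the threshold with the McCormick relaxation [18]. In this table only the displayed residual is charged. The domain restrictions hold for the optimal solution, but the returned point may violate them. Such violations can be charged by adding terms to $f$, and Definition 1 then gives the new value of $\sigma$.

## 5. Optimal Transmission Switching.

Consider the polar AC-OTS model of [4] with rational data, common voltage limits and common angle limits. We ask for an operating point whose linear generation cost is at most a given value.

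For a line $(i,j)$, write $\theta_i-\theta_j=\alpha+M\beta$. Here $M$ is a big-M constant, $\alpha$ obeys the angle limits and $|\beta|\leqslant1$. The line is described by

$$
\begin{aligned}
&z^2=z,&&w_{ij}=zv_i^2,&&w^R_{ij}=zv_iv_j\cos\alpha,\\
&z\beta=0,&&w_{ji}=zv_j^2,&&w^I_{ij}=zv_iv_j\sin\alpha .
\end{aligned}\tag{8}
$$

The power flows are linear in the four $w$ variables. Kirchhoff's current law, the identification of copies of $v_i$, and the cost cap with a bounded slack are linear equations.

After an affine change of variables, every range or thermal limit reads $|y|\leqslant1$, with $y\in\mathbb R$ or $y\in\mathbb R^2$. We write it as $|y|^2+y'^2=1$, using a new variable $y'$. Admittances, ratings, loads and $M$ then occur only in $B$ and $b$.

Form one block from (8) and a fixed number of these sphere equations, leaving unused coordinates out of $Bx=b$. This defines a compact set $S$ that does not depend on the network. Let $f$ be the sum of the squared residuals of the equations of the block.

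**Corollary 12.** *For this model there are a constant $\eta<\rho$ and a polynomial-time algorithm with the following property. On every feasible instance, it returns a point that satisfies all the linear equations and has $\operatorname{val}(x)\leqslant\eta$.*

*Proof.* The function $f$ is regular, vanishes on $S$ and satisfies the smoothness hypothesis of Theorem 9. The convex hull of $S$ contains points with $z=1/2$, so $\rho>0$. Apply Theorems 9 and 4. $\square$

Corollary 12 improves the general guarantee $\rho$ of the exact convex hull of each block. Theorem 6 uses arbitrary linear equations, and we do not claim that $\rho$ or $\sigma$ is attained on the equations of a power network.

## 6. Conclusion.

For regular penalties satisfying (A1) and (A2), and unless P $=$ NP, the best additive error achievable for (MINLP) in polynomial time is $\sigma$. It depends only on the means, covariances and mean costs of distributions on a single constraint set. One semidefinite constraint and one Gaussian step reach it to any fixed accuracy. Under hard bounds the threshold is that of the convex hull, while under the analytic penalties of Theorem 9 it is strictly smaller whenever it can be. For the quadratic residuals of Table 1, exactly one third of the convex hull's error can be removed. Whether the network structure of OTS allows a further gain under these penalties is not settled here.
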